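# Sparse on Short Inputs, Sparse on All Inputs: Length Generalization in Transformers of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Golowich et al. (2025) proposed that length generalization occurs when each prediction depends on few tokens. They proved this for one generalized attention head with sparsity and locality built in. We prove a form of their principle for ordinary transformers of any depth, where sparsity must be learned and is observed only on short inputs.

Call a forward pass *$k$-sparse* if, at every position, at most $k$ tokens change the attention weights or hidden states when masked. We show that a transformer which is $k$-sparse on all subsequences of length $(k+1)(k+2)$ of an input is $k$-sparse on the whole input. For hard, top-$r$ and sparsemax attention this holds exactly, at every length and for arbitrary weights. For softmax attention it holds robustly. Up to Lipschitz and coverage factors, the loss at length $n$ is at most $n^{k^2+O(k)}$ times a training loss that includes a leave-one-out penalty. The required training length does not depend on the depth, width, vocabulary, weights or test length. The leading term $k^2$ is optimal in both the training length and the exponent.

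## 1 Introduction

Language models are often asked to read contexts much longer than those they were trained on. Golowich, Jelassi, Brandfonbrener, Kakade and Malach (2025) proposed that this succeeds when every prediction depends on a small number of earlier tokens. Their theorem concerns a single idealized head that scores tuples of nearby tokens. Their experiments concern deep transformers, whose sparsity on natural language they probe by masking one token at a time.

These two settings differ in an essential way. The idealized head is sparse by construction, so it is sparse at every length. A deep transformer has to learn to be sparse, and training only reveals whether it has done so on short inputs. On a longer input the softmax normalizers grow, the hidden states change, and a token that was always ignored may start to attract attention. In general there is no computable length beyond which such surprises stop (Yang et al., 2026). *Does sparsity observed on short inputs persist on long ones? If so, how short can those inputs be?*

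**Contributions.** We show that it persists, and that about $k^2$ tokens are necessary and sufficient.

- Sparsity is a local-to-global property of transformers (Theorem 4.1). The result allows any depth, any number of heads, ReLU networks, normalization layers and arbitrary positional encodings.
- Adding a leave-one-out penalty to the training loss guarantees length generalization on sparse tasks (Theorem 4.3). The background tokens need not be independent, and the relevant tokens need not be close together.
- The training length and the exponent are optimal to leading order. Two natural weakenings of the penalty give no guarantee (Proposition 4.4).
- The penalized loss can be made negligible for retrieval, sparse parity and multi-hop lookup (Proposition 4.5). With Predictive Position Coupling, training sequences of eight tokens suffice for every Turing machine (Corollary 4.6).

**Related work.** Earlier training-length bounds for multi-layer transformers are asymptotic, or grow with the size or the weights of the model. Ours depends only on sparsity, at the price of a penalty term. Our combinatorial argument builds on the majority rule for low-sensitivity functions of Gopalan et al. (2016). Appendix A gives a detailed comparison.

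## 2 Preliminaries

### 2.1 Transformers

An *entry* is a token together with its position IDs, if any. Let $\mathcal V$ be a countable set of entries. For $X\in\mathcal V^n$ and $A\subseteq[n]$, let $X_A$ be the subsequence indexed by $A$. Entries keep their IDs, so running a model on $X_A$ is the same as masking the positions outside $A$. We write $A-a$ for $A\setminus\{a\}$.

A transformer $h$ of depth $D$ processes $X_A$ as follows. The initial state $z_i^0(A)$ is an embedding of $X_i$. In layer $\ell$, each head $g$ assigns to every $j\in A$ with $j\le i$ a score $\sigma_{ij}^{\ell,g}(A)\in\mathbb R$ and a value vector $v_{ij}^{\ell,g}(A)$. Both are functions of $X_i$, $X_j$, $z_i^{\ell-1}(A)$ and $z_j^{\ell-1}(A)$. An *attention rule* turns the scores into a probability vector $\alpha_i^{\ell,g}(A)$, which we pad with zeros to a vector in $\mathbb R^n$. Then

$$
z_i^\ell(A)=\Phi^\ell\Big(z_i^{\ell-1}(A),\ \Big(\sum_j\alpha_{ij}^{\ell,g}(A)\,v_{ij}^{\ell,g}(A)\Big)_g\Big),
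\qquad h(X_A)=\Psi\big(z^D_{\max A}(A)\big).
$$

The map $\Phi^\ell$ contains the residual connection, normalization and MLP. Absolute, rotary and additive positional encodings are all special cases.

### 2.2 Attention rules

Fix norms on states, values and outputs, and let $\Lambda\ge1$. A softmax transformer is *$\Lambda$-regular* if:

- its values have norm at most $1$;
- its score and value maps (for fixed entries), the maps $\Phi^\ell$, and $\Psi$ are $\Lambda$-Lipschitz with respect to the largest change in an argument.

These conditions are needed only for arguments that arise on the inputs under consideration and their subsequences. A standard pre-normalized transformer satisfies them after rescaling its values.

We also consider rules that produce exact zeros. A rule is *selective* if the following hold for every list of scores and every nonempty set $J$ of its indices.

- **(R1)** If the weights vanish outside $J$, they equal the weights computed from the sublist $J$.
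- **(R2)** If every $j\notin J$ gets weight zero in the sublist $J\cup\{j\}$, the weights of the full list vanish outside $J$.

Hard attention and top-$r$ softmax, with ties broken by recency, are selective. So is average-hard attention. Sparsemax and entmax are selective because a score below the normalizing threshold does not move that threshold. For selective rules we assume nothing about the other maps, not even continuity.

## 3 Theoretical model

**Basic setup.** Following Golowich et al., predictions and labels lie in a set $\mathcal Y$ of diameter at most $1$ in a normed space, and the loss is $\mathcal L(y,y')=\|y-y'\|$. We work with population risks. The training length is $L$ and the test length is $n$.

### 3.1 Distributional assumptions: sparse structure

An *$s$-sparse task* is a distribution $\mathcal P$ over triples $(X,S^\star,Y)$. Here $X\in\mathcal V^n$, the planted set $S^\star\subseteq[n]$ has size at most $s$ and contains $n$, and $Y$ is a function of $X_{S^\star}$. The other entries are arbitrary. The model is not given $S^\star$.

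The *thinning* $\mathcal P^{(L)}$ is the law of $(X_B,Y)$, where $B$ is a uniformly random set of size $L$ containing $S^\star$.

**Assumption 3.1 (Coverage).** The training distribution $\mathcal T$ satisfies $\mathcal P^{(L)}\le\eta\,\mathcal T$ as measures.

**Simple example: planted correlations.** In the model of Golowich et al., a planted tuple is placed among i.i.d. background tokens. Append a query token and count it as planted. One can then sample $\mathcal P^{(L)}$ without forming a long sequence: draw the planted tuple and its IDs, and add $L-s$ background tokens at random IDs.

If the planted positions are uniform, this is an ordinary length-$L$ example with random increasing IDs ending at $n$. For a model without positional encodings it is just an ordinary length-$L$ example. In each case $\eta=1$.

### 3.2 Measuring sparsity

For $i\in A\cap B$, define the pseudometric

$$
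d_i(A,B)=\min\Big\{1,\ \max\Big(\max_\ell\|z_i^\ell(A)-z_i^\ell(B)\|,\ \max_{\ell,g}\|\alpha_i^{\ell,g}(A)-\alpha_i^{\ell,g}(B)\|_1\Big)\Big\}.
$$

**Definition 3.2 (Leave-one-out penalty).** The *influence* of $a\in A-i$ on position $i$ is $d_i(A,A-a)$. The penalty $\tau_k(X_A)$ is the maximum, over $i\in A$, of the $(k+1)$-st largest influence on $i$. The *penalized risk* is

$$
R(h)=\mathbb E_{(X,Y)\sim\mathcal T}\big[\mathcal L(h(X),Y)+\tau_k(X)\big].
$$

Thus $\tau_k=0$ means that the forward pass is $k$-sparse. The penalty uses neither labels nor the planted set, and it takes $L+1$ forward passes to compute.

## 4 Theoretical results: provable length generalization at any depth

Throughout, $k\ge1$ and

$$K=(k+1)(k+2).$$

Our main result is deterministic. It allows a set $S$ of positions that are never removed.

**Theorem 4.1 (Sparsity is local-to-global).** *Fix $X\in\mathcal V^n$ and $S\subseteq[n]$ with $N:=n-|S|\ge K$. Call a set* short *if it consists of $S$ and exactly $K$ other positions. For a transformer $h$ of depth $D$, let*

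$$\epsilon=\sum_{B\text{ short}}\tau_k(X_B).$$

*Suppose that one of the following holds.*

- *The transformer uses softmax and is $\Lambda$-regular. In this case put $\Delta=16n(3\Lambda^2)^D\epsilon$.*
- *It uses a selective rule and $\epsilon=0$. In this case put $\Delta=0$.*

*Then:*

1. *On the full input $X$, for every position $i$, at most $k$ positions outside $S$ have influence greater than $\Delta$ on $i$.*
2. *If $n\in S$, then $\|h(X)-h(X_B)\|\le\Delta$ for at least a $\binom Kk/\binom Nk$ fraction of the short sets $B$.*

For selective rules, a test at one length therefore certifies all greater lengths.

**Corollary 4.2 (Exact length generalization).** *Let $\mathcal X$ be a family of inputs closed under taking subsequences. Let $f:\mathcal X\to\mathcal Y$ be such that, on every input, at most $k$ non-final entries change $f$ when deleted individually. Let $h$ be a transformer with a selective rule. If $h=f$ and $\tau_k=0$ on all inputs in $\mathcal X$ of length $K$, then both hold on all longer inputs in $\mathcal X$.*

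For softmax we obtain a bound in expectation.

**Theorem 4.3 (Provable length generalization).** *Let $\mathcal P$ be an $s$-sparse task, let $s+K\le L\le n$, and suppose Assumption 3.1 holds. Every $\Lambda$-regular softmax transformer of depth $D$ satisfies*

$$
\mathbb E_{\mathcal P}\,\mathcal L(h(X),Y)\ \le\ \eta\,n^k\,\mathbb E_{\mathcal T}\,\mathcal L(h(X),Y)\ +\ 16\eta\,(3\Lambda^2)^D\,n^{K+1}\,\mathbb E_{\mathcal T}\,\tau_k(X).
$$

*In particular, its test loss is at most $16\eta(3\Lambda^2)^Dn^{K+1}R(h)$.*

The bound holds for every model, however it was trained. Depth and weights affect only the coefficient of the penalty.

**Proof idea.** Tracing dependencies backwards through the layers would call for $k^{\Omega(D)}$ tokens. It would also be unsound, because deleting an unattended token can change a competing position's state and make it win. Instead, for each position $i$ we color the short sets so that equal colors imply nearly equal computations at $i$. A counting argument extends these colors to all larger sets, with at most $k$ color-changing deletions per set. This extension never evaluates the transformer on a long input. We then show, by induction on layers, that the transformer follows the extended colors.

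**On the necessity of the assumptions.** The next examples use the simplest possible task. There is one input $X$, with IDs $1,\dots,n$, its label is $0$, and $S^\star=\{n\}$.

**Proposition 4.4.** *Let $n>k(k+1)$. For each of the following properties, there is a hard-attention transformer of depth at most three that has the property and outputs $1$ on $X$.*

- *(a) For a prescribed $W\subseteq[n-1]$ of size $k(k+1)$, it outputs $0$ and has $\tau_k=0$ on every subsequence not containing all of $W$.*
- *(b) On every proper subsequence it outputs $0$, and each position's hidden states are changed by at most one deletion.*
- *(c) On every proper subsequence containing $n$ it outputs $0$, and no token has any influence on position $n$.*

Each example has softmax versions with the same states and outputs, whose influences differ by an amount exponentially small in $\Lambda$ (Lemma C.1). The examples therefore also rule out softmax bounds that are polynomial in $\Lambda$.

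By (a), Theorem 4.3 fails for $L\le k(k+1)$, and its exponent $K+1$ cannot be lowered below $k(k+1)$; see Appendix C.2. By (b), sharp attention and sparse hidden states are not enough: the penalty must also count the tokens that change *where* a head attends. By (c), it must cover positions other than the last.

### 4.1 Tasks with small penalized risk

Suppose entries come from a finite set and carry strictly increasing time stamps $t_i\in[n]$. A *lookup program* with window $w\ge0$ and $q\ge1$ lookups acts at each position $i$ as follows.

1. It records its *window*: the entries with stamps $t_i,t_i-1,\dots,t_i-w$, with blanks for those that are absent.
2. It performs $q$ lookups in turn. Each tests a condition, chosen from the record so far, on the windows of all $j\le i$. It records the window of the latest $j$ that passes, or its own window if none does.

Conditions must be *monotone*: blanking an entry never makes a failing window pass. The output is any function of the last position's record.

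Examples include $r$-gram retrieval ($w=r$, $q=1$), the parity of $r$ marked bits ($w=1$, $q=r$), and variable assignment without a scratchpad ($w=2$, one lookup per hop). Any input distribution becomes a sparse task if $Y$ is the program's output and $S^\star$ is the set of positions recorded by the last position.

**Proposition 4.5.** *Consider such a task, with $k=w+q(w+1)$, $(k+1)(k+3)\le L\le n$ and $\mathcal T=\mathcal P^{(L)}$. Let $D\ge q+1$, $\beta\ge\ln(3n)$ and $\Lambda=\beta(n+1)$.*

*Some $\Lambda$-regular transformer of depth $D$, with dot-product softmax attention and ReLU MLPs, has $R\le4ne^{-\beta}$. Every $\Lambda$-regular softmax transformer of depth $D$ with $R\le4ne^{-\beta}$ has test loss at most*

$$64\,\big(3\beta^2(n+1)^2\big)^D\,n^{K+2}\,e^{-\beta}.$$

This tends to zero as $\beta$ grows. Hence minimizing the penalized risk achieves any desired accuracy at any given test length, from a training length fixed by the task.

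### 4.2 Position coupling and PoSE

In Predictive Position Coupling (Golowich et al., 2025), the model predicts the coupled position ID of the next token along with the token itself. We apply this to a one-tape Turing machine, with a scratchpad of at most $T$ entries.

A token lists the symbol just written, the state entered and the move $m\in\{-1,0,1\}$. Its IDs are its time stamp and its cell $c\in\mathbb Z_T$. The prompt writes the input in this format, padded with blanks to at least eight entries, and ends in the start configuration.

The next entry has cell $c+m$. Its token follows from the current state and the latest symbol written in that cell, taken to be blank if there is none. This rule labels every sequence of entries, whether or not it is a valid computation. We encode labels at pairwise distance $1$ and decode a prediction to the nearest label.

**Corollary 4.6.** *For every Turing machine there is a constant $C$ with the following property. Let $k=1$, and let $\mathcal T$ be uniform over sequences of eight entries with increasing stamps in $[T]$, labeled by the rule above. Suppose a $\Lambda$-regular softmax transformer of depth $D$ has*

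$$R(h)<\frac{1}{C\,T^{23}(3\Lambda^2)^D}.$$

*Then it generates the correct scratchpad on every input whose scratchpad has at most $T$ entries. For every $T$ and $D\ge2$, such transformers exist for all sufficiently large $\Lambda$.*

**Remark 4.7 (PoSE).** PoSE (Zhu et al., 2024) trains on a few chunks of consecutive IDs, separated by random gaps. Golowich et al. conjectured that it removes the need for locality in their model. For deep transformers trained with the penalty, $s+K$ chunks of one token each suffice under Assumption 3.1.

Fewer than $k(k+1)$ chunks do not suffice: place the elements of $W$ in Proposition 4.4(a) at least $L$ apart. Without the penalty, no scheme for assigning increasing IDs suffices, by part (b).

**Remark 4.8 (Limitations).** The required penalty is inverse polynomial in $n$ for fixed $k$, but it becomes very small as $k$ grows. We do not show that gradient descent reaches it, or that pretrained models satisfy it. Tasks that aggregate many tokens, such as majority, are not covered unless a scratchpad makes them sparse.

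## Appendix A: Related work

**Theoretical guarantees for length generalization.** The closest work is Golowich et al. (2025). We take from it the planted-set model and the use of masking to measure sparsity. Its theorem needs no penalty, but treats one head that is local and relative, possibly after position coupling.

Huang et al. (2025) treat deep transformers with an idealized regularized learner, and obtain identification in the limit. Izzo, Nichani and Lee (2025) bound the training length for one and two layers in terms of weights, margins and accuracy. Their strategy of simulating a long input by a short one is also ours.

Yang et al. (2026) show that no computable bound exists in general, and that exponential length is needed at fixed precision. Henry, Rizvi-Martel and Hahn (2026) give bounds for deep fixed-precision models, which grow with the depth and with the head dimension or alphabet size. These results concern models without our penalty, so they do not conflict with Theorem 4.1.

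**Position IDs and scratchpads.** Random increasing IDs are due to Ruoss et al. (2023), and position coupling to Cho et al. (2024) and McLeish et al. (2024). Kraus et al. (2026) label tape cells by signpost tokens to obtain length-generalizable simulations of Turing machines. Our cell IDs play the same role. Hu et al. (2026) observe empirically that stable attention entropy does not ensure extrapolation, which agrees with Proposition 4.4(b).

**Low-sensitivity functions.** Gopalan et al. (2016) show that a Boolean function of sensitivity $k$ can be recovered from a ball of radius $2k$ by majority votes. That result assumes low sensitivity everywhere. They note that low sensitivity on the ball does not guarantee a low-sensitivity extension. Lemma B.1 shows that, for sensitivity to deletions, sets of size $(k+1)^2$ do guarantee one. The random walk in Step 5 below and the induction in Corollary 4.2 adapt their arguments.

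## Appendix B: Proofs for length generalization

### B.1 Proof of Theorem 4.1

Influences and distances in $\mathcal Y$ are at most $1$. We may therefore assume $\epsilon\le1/(4n)$, since otherwise $\Delta>1$. Call $A\subseteq[n]$ *admissible* if it contains a short set.

**Step 1: coloring.** Fix a position $i$. Form a graph whose vertices are the sets containing $S\cup\{i\}$ that have $K$ or $K-1$ elements outside $S$. For each short $B\ni i$ and each $a\in B\setminus(S\cup\{i\})$, join $B$ to $B-a$ if

$$d_i(B,B-a)\le\tau_k(X_B).$$

For each $B$, at most $k$ choices of $a$ fail this test. Let the color $c_i$ of a vertex be its connected component.

Every edge has one short endpoint, and a simple path uses at most two edges at any vertex. The triangle inequality therefore gives

$$
d_i(B,B')\le2\epsilon\qquad\text{for short }B,B'\ni i\text{ with }c_i(B)=c_i(B'). \tag{1}
$$

Now apply Lemma B.1 on the ground set $[n]\setminus(S\cup\{i\})$. Take $m=K$ if $i\in S$ and $m=K-1$ otherwise; both are at least $(k+1)^2$. This extends $c_i$ to all admissible $A\ni i$. Each such $A$ has at most $k$ *$i$-pivotal* elements, meaning elements $a\in A\setminus(S\cup\{i\})$ with $c_i(A-a)\ne c_i(A)$.

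**Step 2: reductions.** Let $A$ be admissible and let $J\subseteq A$ have size at most $k+2$. Then there is a short $B$ such that

$$J\subseteq B\subseteq A\qquad\text{and}\qquad c_j(B)=c_j(A)\ \text{ for all }j\in J.$$

Indeed, $J$ and the elements that are $j$-pivotal for some $j\in J$ number at most $|J|(k+1)\le K$. As long as the current set has more than $K$ elements outside $S$, we can delete one of the others without changing these colors. We call $B$ a *$J$-reduction* of $A$.

**Step 3: softmax follows the colors.** Put $\zeta_0=0$ and $\zeta_\ell=3\Lambda^2\zeta_{\ell-1}+16\Lambda n\epsilon$. We prove the following by induction on $\ell$.

> For every $i$, every admissible $A\ni i$ and every short $B\ni i$ with $c_i(B)=c_i(A)$, the layer-$\ell$ states of $i$ on $A$ and $B$ differ by at most $\zeta_\ell$. So do its layer-$\ell$ attention vectors, in $\|\cdot\|_1$.

This is immediate for $\ell=0$. For the inductive step write $\zeta=\zeta_{\ell-1}$, fix $i$ and $A$, and let $B_0$ be an $\{i\}$-reduction of $A$.

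*Attention vectors.* Fix a head in layer $\ell$ and drop its superscripts. Let $p=\alpha_i(B_0)$ and let $u$ maximize $p_u$, so that $p_u\ge1/n\ge4\epsilon$.

For each $j\in A$ with $j\le i$, let $B_j$ be an $\{i,u,j\}$-reduction of $A$, and put $p^{(j)}=\alpha_i(B_j)$. By (1), $\|p^{(j)}-p\|_1\le2\epsilon$. In particular $p_u^{(j)}\ge p_u/2$.

Apply the inductive hypothesis at $i$, $u$ and $j$. It shows that $\sigma_{ij}$ and $\sigma_{iu}$ each differ by at most $\Lambda\zeta$ between $A$ and $B_j$. A ratio of softmax weights depends only on the two scores, so

$$
\frac{\alpha_{ij}(A)}{\alpha_{iu}(A)}=e^{\gamma_j}\,\frac{p_j^{(j)}}{p_u^{(j)}},\qquad|\gamma_j|\le2\Lambda\zeta.
$$

Set $q_j=p_u\,p_j^{(j)}/p_u^{(j)}$ for these $j$, and $q_j=0$ otherwise. Then $\alpha_i(A)$ is proportional to $(q_je^{\gamma_j})_j$. We have $q_u=p_u$, and for the other $j\in A$ with $j\le i$,

$$
|q_j-p_j|\le\frac{p_u\,|p_j^{(j)}-p_j|+p_j\,|p_u^{(j)}-p_u|}{p_u^{(j)}}\le\frac{p_u\cdot2\epsilon}{p_u/2}=4\epsilon.
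$$

Both $p$ and $q$ vanish elsewhere. Hence $\|q-p\|_1\le4n\epsilon$, and $q/\|q\|_1$ is within $8n\epsilon$ of $p$.

Let $\pi_t$ be the probability vector proportional to $(q_je^{t\gamma_j})_j$. Then

$$\Big\|\frac{d}{dt}\pi_t\Big\|_1=\mathbb E_{\pi_t}\big|\gamma-\mathbb E_{\pi_t}\gamma\big|\le\sqrt{\operatorname{Var}_{\pi_t}\gamma}\le2\Lambda\zeta.$$

Since $\pi_0=q/\|q\|_1$ and $\pi_1=\alpha_i(A)$, we get $\|\alpha_i(A)-p\|_1\le2\Lambda\zeta+8n\epsilon$. By (1), every short $B$ with $c_i(B)=c_i(A)$ satisfies

$$
\|\alpha_i(A)-\alpha_i(B)\|_1\le2\Lambda\zeta+10n\epsilon\le\zeta_\ell. \tag{2}
$$

*States.* Let $J$ consist of $i$ and all $j$ such that $\alpha_{ij}^{\ell,g}(B_0)>\epsilon$ for some head $g$. Masking $j$ sets its weight to zero. So each $j\in J-i$ has influence greater than $\epsilon\ge\tau_k(X_{B_0})$ on $i$ in $B_0$. It follows that $|J|\le k+1$, however many heads there are.

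Let $B'$ be a $J$-reduction of $A$. By (1), on $B'$ each head at $i$ puts weight at most $n\epsilon+2\epsilon\le2n\epsilon$ outside $J$. The difference between a head's outputs on $A$ and on $B'$ is

$$
\sum_{j\in A,\ j\le i}\big(\alpha_{ij}(A)-\alpha_{ij}(B')\big)v_{ij}(A)+\sum_{j\in B',\ j\le i}\alpha_{ij}(B')\big(v_{ij}(A)-v_{ij}(B')\big).
$$

The first sum is bounded by (2). In the second, the terms in $J$ contribute at most $\Lambda\zeta$ by the inductive hypothesis, and the rest contribute at most $4n\epsilon$.

Thus every argument of $\Phi^\ell$ changes by at most $3\Lambda\zeta+14n\epsilon$, and

$$\|z_i^\ell(A)-z_i^\ell(B')\|\le3\Lambda^2\zeta+14\Lambda n\epsilon.$$

Passing from $B'$ to any short set of the same color costs at most $2\epsilon$. This completes the induction.

The sequence $\zeta_\ell$ is nondecreasing, and

$$\zeta_D\le\frac{16\Lambda n\epsilon\,(3\Lambda^2)^D}{3\Lambda^2-1}\le\frac{\Delta}{2\Lambda}.$$

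Two admissible sets of the same color can both be compared with one short set of that color. This gives:

> **(★)** If $A,A'\ni i$ are admissible and $c_i(A)=c_i(A')$, then $d_i(A,A')\le\Delta$. If $i=n$, then also $\|h(X_A)-h(X_{A'})\|\le\Delta$.

**Step 4: selective rules follow the colors.** Here $\epsilon=0$, and we prove the inductive statement of Step 3 with $\zeta_\ell=0$. Define $B_0$, $J$ and $B'$ as above. Again $|J|\le k+1$. Fix a head in layer $\ell$. By (1), its attention vector at $i$ vanishes outside $J$ on every short set of color $c_i(A)$.

Take $j\in A\setminus J$ with $j\le i$, and consider a $(J\cup\{j\})$-reduction of $A$. Applying (R1) to this reduction shows that $j$ has weight zero in the sublist $J\cup\{j\}$. By the inductive hypothesis, the scores in that sublist are the same on $A$. So by (R2), $\alpha_i(A)$ vanishes outside $J$.

The scores and values indexed by $J$ agree on $A$ and $B'$, again by the inductive hypothesis. By (R1) the attention vectors agree, and hence so do the new states. Equation (1) extends this to every short set of the same color. Thus (★) holds with $\Delta=0$.

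**Step 5: conclusion.** If $N=K$, then $[n]$ is short and both claims are immediate. Otherwise $[n]-a$ is admissible for every $a\notin S$. By (★), outside $S$ only the $i$-pivotal elements of $[n]$ can have influence greater than $\Delta$ on $i$. This proves the first claim.

For the second, delete uniformly random elements outside $S$, one at a time, until a short set $B$ remains. Then $B$ is uniform among the short sets. When $m$ elements outside $S$ remain, the next deletion preserves $c_n$ with probability at least $1-k/m$. Therefore

$$
\Pr\big[c_n(B)=c_n([n])\big]\ge\prod_{m=K+1}^N\Big(1-\frac km\Big)=\binom Kk\Big/\binom Nk.
$$

The claim follows from (★). ∎

**Lemma B.1 (Extension).** *Let $U$ be a finite set and let $m\ge(k+1)^2$. Suppose the subsets of $U$ of sizes $m-1$ and $m$ are colored. Call $a$ pivotal in $A$ if $A-a$ and $A$ have different colors. If every set of size $m$ has at most $k$ pivotal elements, then the coloring extends to all larger subsets with the same property.*

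*Proof.* We color sets in order of size. Let $|A|=r>m$, and label each $a\in A$ by the color of $A-a$.

If $a$ and $b$ have different labels, then $A-a-b$ differs in color from $A-a$ or from $A-b$. So $b$ is pivotal in $A-a$, or $a$ is pivotal in $A-b$. Hence at most $kr$ unordered pairs have different labels.

If some label occurs $t$ times with $k+1\le t\le r-k-1$, the number of such pairs is at least

$$t(r-t)\ge(k+1)(r-k-1)=kr+r-(k+1)^2>kr.$$

If every label occurs at most $k$ times, the number is at least $r(r-k)/2>kr$, because $r>4k$. Both cases are impossible, so some label occurs at least $r-k$ times. Give $A$ that color. ∎

### B.2 Proof of Corollary 4.2

Theorem 4.1 with $S=\emptyset$ gives $\tau_k(X)=0$ for every $X\in\mathcal X$ of length at least $K$.

We prove $h=f$ by induction on the length $n>K$. At most $k$ non-final entries change $h$ when deleted, and at most $k$ change $f$. Since $n-1>2k$, some deletion changes neither. The inductive hypothesis applies to the resulting input. ∎

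### B.3 Proof of Theorem 4.3

Fix $(X,S^\star,Y)$, and draw $S$ uniformly among the sets of size $L-K$ that contain $S^\star$. Short sets then have size $L$. Let $B$ be a uniformly random short set.

By Theorem 4.1, with probability at least $\binom Kk/\binom Nk\ge n^{-k}$ over $B$,

$$\mathcal L(h(X_B),Y)\ge\mathcal L(h(X),Y)-\Delta.$$

The loss is nonnegative, and $\epsilon=\binom NK\,\mathbb E_B\,\tau_k(X_B)$. Hence

$$
\mathcal L(h(X),Y)\le n^k\,\mathbb E_B\,\mathcal L(h(X_B),Y)+16(3\Lambda^2)^Dn^{K+1}\,\mathbb E_B\,\tau_k(X_B).
$$

After averaging over $S$, the set $B$ is uniform among the sets of size $L$ containing $S^\star$. Take expectations over $\mathcal P$ and apply Assumption 3.1. ∎

## Appendix C: Constructions

All inputs in this section have strictly increasing stamps in $[n]$, with $n\ge2$. A *table machine* is a hard-attention transformer with the following properties.

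- It has finitely many states, and each state includes the position's entry.
- Its scores are integers in $[0,M]$, where $M\ge2$, and always have a unique maximizer.
- Each head reads the state of its maximizer. The new state is any function of the old state and the states read.

We use two kinds of head. A head *looks for stamp $t$* by scoring that stamp $2$, its own position $1$ (if its stamp is different), and all others $0$. A head *looks for the latest position passing a test* by scoring each passing $j$ with $1+t_j$, its own position with $1$ if it fails, and all others with $0$. Heads that we do not specify attend to their own position.

**Lemma C.1.** *For every table machine and every $\beta\ge\ln(3n)$, there is a $\beta M$-regular transformer with dot-product softmax attention and ReLU MLPs that has the same outputs. Its states are the one-hot encodings of the machine's states. Its attention vectors are within $2ne^{-\beta}$ of the machine's in $\|\cdot\|_1$. In particular, all influences agree to within $4ne^{-\beta}$.*

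*Proof.* Use the $\ell_1$ norm, and take the values to be the states. The score table multiplied by $\beta$ is a bilinear form in one-hot states.

The total weight outside the maximizer is at most $ne^{-\beta}\le1/3$. Applying $t\mapsto(3t-1)_+-(3t-2)_+$ to each coordinate of a head's output therefore recovers the state read, exactly. A ReLU network then applies the update table and cancels the residual term.

Distinct states are at distance $2$. Arguments of $\Phi^\ell$ that produce different states are at distance at least $2/3$. So all Lipschitz constants are at most $\max\{3,\beta M\}=\beta M$. ∎

The width of this construction is large, but none of our bounds depends on width.

### C.1 Proofs of Proposition 4.5 and Corollary 4.6

*Proof of Proposition 4.5.* A lookup program is a table machine of depth $q+1$ with $M=n+1$. Its first layer looks for the $w$ preceding stamps, and each later layer performs one lookup. Additional layers can leave the state unchanged.

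Position $i$ records at most $k=w+q(w+1)$ other positions. Suppose we delete a position that it does not record. Its window is unchanged.

By induction over the lookups, each lookup then tests the same condition as before. The selected window, if there is one, is unchanged and still passes. Windows that failed still fail, by monotonicity. So the lookup selects the same position and records the same window. Hence the machine has $\tau_k=0$ on every input.

Repeating this argument shows that its output is the same on every subsequence containing $S^\star$. Lemma C.1 now gives a transformer with $R\le4ne^{-\beta}$. The final bound is Theorem 4.3 with $s=k+1$ and $\eta=1$. ∎

*Proof of Corollary 4.6.* The next-entry rule is a lookup program with $w=0$ and $q=1$. Thus $k=1$, $K=6$ and $s=2$, and $L=8$ is allowed. A scratchpad with at most $T$ entries visits an interval of at most $T$ cells, so their residues modulo $T$ are distinct.

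Let $\mathcal P$ be the point mass on a prefix of a correct scratchpad that contains the prompt. Its thinnings carry the labels given by the rule. So Assumption 3.1 holds with $\eta=|\mathcal V|^8=O(T^{16})$.

By Theorem 4.3, the loss on this prefix is $O(T^{23})(3\Lambda^2)^DR(h)$, which is below $1/2$ for a suitable $C$. The next entry is therefore decoded correctly, and induction along the scratchpad proves the first claim. Existence follows from Lemma C.1, since $\beta^{2D}e^{-\beta}\to0$. ∎

### C.2 On necessity of the assumptions

*Proof of Proposition 4.4.* In each machine, the output is a bit computed at stamp $n$. If that stamp is absent, the output is $0$.

**(a)** Split $W$ into $k$ groups of size $k+1$, and call the latest member of each group its *leader*. In the first layer, each leader looks for the other $k$ members of its group and records whether all are present. In the second, position $n$ looks for the $k$ leaders. It records a single bit, which is $1$ if all leaders are present and report complete groups.

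Each leader is influenced only by the other $k$ members of its group. If part of $W$ is missing, the bit at $n$ is $0$ and stays $0$ after any deletion. In that case only the $k$ leaders can influence position $n$. No other position is influenced at all. On $X$ the bit is $1$.

**(b)** In the first layer, each position with stamp $t\ge2$ looks for $t-1$, and marks itself as an *orphan* if that stamp is absent. In the second, position $n$ looks for the latest orphan and records only whether there is none.

Every proper subsequence containing $n$ has an orphan, namely the successor of its largest missing stamp. So the bit is $0$ on all such subsequences, and a position's states can be changed only by deleting its predecessor. On $X$ the bit is $1$.

**(c)** Run the machine of part (b) on the stamps up to $n-1$, while position $n$ attends to itself. In a third layer, position $n$ looks for a position with stamp $n-1$ and bit $1$, and outputs whether it finds one. It finds one only on $X$. On every proper subsequence it attends to itself throughout, and its states are constant. ∎

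**Optimality of the length and the exponent.** Apply Lemma C.1 to the machine of part (a), for which $M=2$, and take $\mathcal T=\mathcal P^{(L)}$. The test loss is $1$ and $\Lambda=2\beta$.

If $L\le k(k+1)$, no training sequence contains $W\cup\{n\}$, so $R\le4ne^{-\beta}$. Letting $\beta\to\infty$ rules out every bound of the form $C(n)\,\mathrm{poly}(\Lambda)\,R$.

For general $L$, a training sequence contains $W$ with probability at most $(L/n)^{k(k+1)}$. Hence

$$R\le2(L/n)^{k(k+1)}+4ne^{-\beta}.$$

Fix $L$ and $k$, and take $\beta=(k^2+k+1)\ln(3n)$. Then $\Lambda=O(\log n)$ and $R=O(n^{-k(k+1)})$. So the exponent of $n$ in the final bound of Theorem 4.3 must be at least $k^2+k$. The theorem achieves $k^2+3k+3$.
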